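# The Relaxed Online Maximum Margin Algorithm Is Exactly Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Long proved that their algorithm ROMMA makes at most $R^2\|u\|^2$ mistakes on linearly separable data. We strengthen this bound to a recursion involving the margin on every trial, and show that the recursion describes exactly which sequences of margins an adversary can force. More generally, we prove that aggressive ROMMA is exactly minimax optimal among deterministic and randomized linear learners, simultaneously for all nonincreasing, lower semicontinuous losses of the sequence of margins. The algorithm has no parameters, and the same statement holds for its $p$-norm version for every $1<p<\infty$. We also give a mistake bound of $(R\|u\|+4)^2$ when the threshold is variable and $R$ is the radius of any ball containing the data. Its leading constant is optimal, whereas the usual reduction to a fixed threshold loses a factor of four.

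**Keywords:** Online Learning, Mistake Bounds, Large Margin Classifiers, Minimax Optimality.

## 1. Introduction

The perceptron algorithm and the Relaxed Online Maximum Margin Algorithm (ROMMA) have the same worst-case mistake bound. If the instances have length at most $R$, and $y_t(u\cdot x_t)\ge1$ on every trial, each makes at most $R^2\|u\|^2$ mistakes [15; 13, Theorem 3]. ROMMA, however, was designed to achieve large margins, and a count of mistakes does not show how well it does so.

Finer guarantees have mostly counted the trials on which the margin falls below $(1-\delta)\gamma$, where $\gamma=1/\|u\|$. Li and Long's Theorem 5 bounds this count by $R^2/(\delta^2\gamma^2)$ for aggressive ROMMA. They asked whether this algorithm's rate can be improved, or is the best available to algorithms of its kind. Later work introduced other algorithms, treated other norms [5, 11], and reduced the dependence on $\delta$ when a target margin is supplied [16]. Each of these bounds concerns one statistic of the margins, and none identifies an exactly optimal algorithm.

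In this paper, we analyze the whole sequence of margins. Scale the data so that $R=1$. Let $m_t$ be the geometric margin of aggressive ROMMA on trial $t$, taken to be $0$ on a mistake. Set $\rho_2=1$ and
$$
\rho_{t+1}^2=\rho_t^2+\frac{(1-m_t\rho_t)^2}{1-m_t^2}\quad\text{if }m_t\rho_t<1,
\qquad \rho_{t+1}=\rho_t\quad\text{otherwise.}
$$
We show that $\rho_t\le\|u\|$ always. When all the $m_t$ are $0$, this is Li and Long's mistake bound. Conversely, any sequence of margins that passes this test can be forced on every deterministic algorithm that predicts with a weight vector.

Our main result extends this optimality to all $p$-norms and to randomized competitors. Any run of aggressive ROMMA can be turned into a distribution over data on which every linear learner does essentially as badly, on all trials at once. Thus a single algorithm is minimax optimal for all margin levels, all horizons and essentially all monotone ways of charging for small margins.

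A second limitation of the original bound is that the threshold is fixed at $0$. The standard reduction gives $4R^2\|u\|^2$ for a variable threshold [13, Proposition 7], and depends on the position of the origin. Ho-Nguyen, Kılınç-Karzan, Nguyen and Shen [9] recently proved a translation-invariant bound, at the cost of a logarithmic factor. We show that neither loss is necessary.

Section 2 contains the exact analysis, and Section 3 uses it to evaluate two minimax losses. Section 4 treats variable thresholds. Related work is discussed in Section 5, and Section 6 concludes.

## 2. An analysis of the sequence of margins

### 2.1. The online algorithms

Fix $1<p<\infty$ and let $1/p+1/q=1$. Instances are measured in the $p$-norm and weight vectors in the $q$-norm. A norm without a subscript is Euclidean. For $w\ne0$, let $J(w)$ be the gradient of $\|\cdot\|_q$ at $w$:
$$
J(w)_i=\operatorname{sign}(w_i)\,|w_i|^{q-1}/\|w\|_q^{q-1}.
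$$
Then $\|J(w)\|_p=1$ and $J(w)\cdot w=\|w\|_q$. For $p=2$, $J(w)=w/\|w\|$.

Given pairs $(x_1,y_1),\dots,(x_\ell,y_\ell)$ in $\mathbf R^n\times\{-1,1\}$, write $z_t=y_tx_t$. For $B\ge1$, call the sequence *$B$-separable* if $\|z_t\|_p\le1$ for all $t$, and some $u$ with $\|u\|_q\le B$ has $u\cdot z_t\ge1$ for all $t$. Thus $B$ plays the role of $R\|u\|$.

A *linear learner* chooses a vector $W_t$ before it sees $x_t$, using the earlier pairs and possibly random bits. Its *margin* on trial $t$ is
$$
m_t=\max\{0,\;W_t\cdot z_t/\|W_t\|_q\},
$$
with $m_t=0$ if $W_t=0$. It makes a mistake when $m_t=0$. A learner may know $n$, $\ell$, $B$ and the loss by which it is judged. Worst cases are taken over all dimensions $n$.

The following algorithms start with $w_1=0$. Let $H(0)=\mathbf R^n$ and, for $w\neq0$, let $H(w)=\{w':J(w)\cdot w'\ge\|w\|_q\}$.

**ROMMA.** After a mistake, $w_{t+1}$ is the element of least $q$-norm in $H(w_t)\cap\{w:w\cdot z_t\ge1\}$. Otherwise $w_{t+1}=w_t$.

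**Aggressive ROMMA.** The same update is made whenever $w_t\cdot z_t<1$.

**The ideal algorithm.** The vector $w_{t+1}$ has the least $q$-norm subject to $w\cdot z_s\ge1$ for all $s\le t$.

For $p=2$ these are the algorithms of [13]. A $p$-norm form of the relaxation is due to Ishibashi, Hatano and Takeda [11]. We use only the following properties, which for $p=2$ are in [13]. Consequently, everything we prove about aggressive ROMMA also holds for the ideal algorithm.

**LEMMA 1.** *Run aggressive ROMMA or the ideal algorithm on a $B$-separable sequence, and let $r_t=\|w_t\|_q$. Then $1\le r_2\le\dots\le r_{\ell+1}\le B$, and*
$$
w_{t+1}\cdot z_t\ge1\quad(t\ge1),\qquad J(w_t)\cdot w_{t+1}\ge r_t\quad(t\ge2).\tag{1}
$$

**Proof:** By first-order optimality, a convex set whose element of least norm is $w$ lies in $H(w)$. By induction, $u$ therefore belongs to every set over which either algorithm minimizes, so $r_t\le B$.

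For aggressive ROMMA, (1) holds by definition after an update, and is immediate when there is no update. For the ideal algorithm, it holds because the feasible sets are nested. Applying Hölder's inequality to (1) gives $r_2\ge1$ and $r_{t+1}\ge r_t$. □

### 2.2. The margins that can be forced in the Euclidean case

Given $\theta_2,\dots,\theta_\ell\in[0,1]$, define positive numbers by $\rho_2=1$ and
$$
\rho_{t+1}^2=\begin{cases}\rho_t^2+\dfrac{(1-\theta_t\rho_t)^2}{1-\theta_t^2}&\text{if }\theta_t\rho_t<1,\\[2mm] \rho_t^2&\text{otherwise.}\end{cases}\tag{2}
$$
Since $\rho_t\ge1$, the denominator in the first case is positive.

**THEOREM 2.** *Let $p=2$, and choose $B\ge1$ and $\theta_2,\dots,\theta_\ell\in[0,1]$.*

*(a) If aggressive ROMMA has $m_t\le\theta_t$ for all $2\le t\le\ell$ on some $B$-separable sequence, then $\rho_{\ell+1}\le B$.*

*(b) If $\rho_{\ell+1}\le B$, then for every deterministic linear learner there is a $B$-separable sequence in $\mathbf R^{\ell+1}$ on which $m_1=0$ and $m_t\le\theta_t$ for all $2\le t\le\ell$.*

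**Proof:** For (a), it suffices by Lemma 1 to prove $\rho_t\le r_t$ by induction. This holds for $t=2$, and the inductive step is immediate when $\theta_t\rho_t\ge1$. Otherwise, write $\rho=\rho_t$, $\theta=\theta_t$ and $a=w_t/r_t$, and let
$$
\lambda=\frac{\rho-\theta}{1-\theta^2},\qquad \mu=\frac{1-\theta\rho}{1-\theta^2}.
$$
These numbers are positive, and they satisfy
$$
\lambda+\mu\theta=\rho,\qquad \mu+\lambda\theta=1,\qquad \lambda\rho+\mu=\rho_{t+1}^2.
$$
Since $a\cdot z_t\le\theta$ and $\|z_t\|\le1$,
$$
\|\lambda a+\mu z_t\|^2\le\lambda^2+2\lambda\mu\theta+\mu^2=\lambda\rho+\mu=\rho_{t+1}^2 .
$$
By (1) and the inductive hypothesis, $w_{t+1}\cdot(\lambda a+\mu z_t)\ge\lambda\rho+\mu=\rho_{t+1}^2$. The Cauchy–Schwarz inequality now gives $r_{t+1}\ge\rho_{t+1}$.

For (b), on trial $t$ choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to $W_t$. Use the label $1$ throughout. Let $z_1=u_2=e_1$, and for $t\ge2$ let
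$$
z_t=\theta_t\,\frac{u_t}{\rho_t}+\sqrt{1-\theta_t^2}\;e_t,\qquad
u_{t+1}=u_t+\sqrt{\rho_{t+1}^2-\rho_t^2}\;e_t .
$$
By induction, $u_t$ lies in the span of $e_1,\dots,e_{t-1}$ and has length $\rho_t$. Hence $\|z_t\|=1$ and $W_t\cdot z_t\le\theta_t\|W_t\|$ for $t\ge2$, while $W_1\cdot z_1=0$. By (2), $u_{\ell+1}\cdot z_t=u_{t+1}\cdot z_t\ge1$ for every $t$. Since $\|u_{\ell+1}\|\le B$, the sequence is $B$-separable. □

To recover Li and Long's mistake bound, delete the trials without mistakes from a run of ROMMA. What remains is a run of aggressive ROMMA in which every $m_t$ is $0$. If it has $M$ trials, (2) gives $\rho_{M+1}^2=M$, so $M\le B^2$.

### 2.3. Optimality for every $p$

For $p\ne2$ we have no formula like (2). Instead, we use the updates of the algorithm itself to construct the adversary.

A *step from $r$ to $r'$ at level $\theta\ge0$* is a triple of vectors $(a,w,z)$ in some $\mathbf R^n$ such that
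$$
\|a\|_q=1,\quad\|w\|_q=r',\quad\|z\|_p\le1,\quad J(a)\cdot w\ge r,\quad w\cdot z\ge1,\quad a\cdot z=\theta .
$$
A *chain* with levels $\theta_1,\dots,\theta_\ell$ consists of a step from $r_t$ to $r_{t+1}$ at level $\theta_t$ for each $t$, where $r_1=0$. Its *height* is $r_{\ell+1}$. Different steps may lie in different spaces.

**LEMMA 3.** *If aggressive ROMMA has margins $m_1,\dots,m_\ell$ on a $B$-separable sequence, then there is a chain of height at most $B$ with levels $m_1,\dots,m_\ell$.*

**Proof:** Take $r_t=\|w_t\|_q$. For $t=1$, append a zero coordinate to $w_2$ and $z_1$, and let $a$ be the unit vector along the new coordinate. Then $(a,w_2,z_1)$ is a step at level $0=m_1$.

For $t\ge2$, let $a=w_t/r_t$. If $a\cdot z_t\ge0$, then $(a,w_{t+1},z_t)$ is the required step, by Lemma 1. Otherwise $m_t=0$, and the segment from $z_t$ to $J(a)/r_t$ contains a point $z$ with $a\cdot z=0$. By Lemma 1, both endpoints have $p$-norm at most $1$ and inner product at least $1$ with $w_{t+1}$. The same is then true of $z$, so $(a,w_{t+1},z)$ is the required step. □

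The next lemma will let us hide a step from the learner. For vectors $b$ and $c$, the tensor product $b\otimes c$ has entries $b_ic_j$. Both norms are multiplicative under this product, and $(b\otimes c)\cdot(b'\otimes c')=(b\cdot b')(c\cdot c')$.

**LEMMA 4.** *Suppose $\|a\|_q=1$, $v=J(a)$ and $a\cdot z=\theta\ge0$. Let*
$$
A_k=\frac1k\sum_{j=1}^k v^{\otimes(j-1)}\otimes z\otimes v^{\otimes(k-j)} .
$$
*Then $\|A_k\|_p\to\theta$ as $k\to\infty$.*

**Proof:** Let $I$ be the common support of $a$ and $v$. The numbers $|v_i|^p=a_iv_i$ form a probability distribution on $I$. Let $X_1,\dots,X_k$ be independent copies of $z_i/v_i$, with $i$ drawn from this distribution. They are bounded and have mean $\sum_{i\in I}a_iz_i=\theta$.

Group the entries $(i_1,\dots,i_k)$ of $A_k$ according to how many of the indices lie outside $I$. Entries with two or more such indices vanish. Those with none and those with exactly one contribute, respectively, the two terms of
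$$
\|A_k\|_p^p=\mathbf E\left|\frac{X_1+\dots+X_k}{k}\right|^p+k^{1-p}\sum_{i\notin I}|z_i|^p .
$$
The first term tends to $\theta^p$ by the law of large numbers and bounded convergence. The second tends to $0$ because $p>1$. □

**LEMMA 5.** *Choose $\epsilon>0$ and a chain of height at most $B$ with levels $\theta_1,\dots,\theta_\ell$. There is a distribution over $B$-separable sequences, in some finite dimension, on which every linear learner satisfies*
$$
\Pr(m_t\le\theta_t+\epsilon\text{ for all }t)\ge1-\epsilon .
$$

**Proof:** Write the $t$th step as $(a_t,\,r_{t+1}a'_t,\,z_t)$, so that $\|a'_t\|_q=1$. Let $v_t=J(a_t)$ and $v'_t=J(a'_t)$. By Lemma 4, there is a $k$ such that, for each $t$, the vector $A_k$ formed from $v_t$ and $z_t$ has $p$-norm at most $\theta_t+\epsilon$. Choose an integer $K\ge k\ell/\epsilon$, and write
$$
[b\mid c]_j=c^{\otimes(j-1)}\otimes b\otimes c^{\otimes(K-j)} .
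$$
Draw $j_1,\dots,j_\ell$ independently and uniformly from $\{1,\dots,K\}$, and define
$$
Z_t(j)=\Big(\bigotimes_{s<t}[v'_s\mid v_s]_{j_s}\Big)\otimes[z_t\mid v_t]_j\otimes\Big(\bigotimes_{s>t}v_s^{\otimes K}\Big),
\qquad
U=r_{\ell+1}\bigotimes_{s=1}^{\ell}[a'_s\mid a_s]_{j_s}.
$$
The $t$th example is $(Z_t(j_t),1)$.

We first check separability. By multiplicativity, $\|Z_t(j_t)\|_p=\|z_t\|_p\le1$ and $\|U\|_q=r_{\ell+1}\le B$. Since $a_s\cdot v_s=a'_s\cdot v'_s=1$, the definition of a step gives
$$
U\cdot Z_t(j_t)=r_{\ell+1}\,(a'_t\cdot z_t)\prod_{s>t}(a'_s\cdot v_s)
\ge\frac{r_{\ell+1}}{r_{t+1}}\prod_{s>t}\frac{r_s}{r_{s+1}}=1 .
$$

Now condition on the learner's random bits and on $j_1,\dots,j_{t-1}$. This determines $W_t$ and all the vectors $Z_t(j)$, and leaves $j_t$ uniform. Call $j$ *good* if $W_t\cdot Z_t(j)>(\theta_t+\epsilon)\|W_t\|_q$.

Suppose there were $k$ good indices. By Hölder's inequality, the average of their vectors $Z_t(j)$ would have $p$-norm greater than $\theta_t+\epsilon$. But after a permutation of the tensor factors, this average is the product of $A_k$ with vectors of $p$-norm $1$. This contradicts the choice of $k$.

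Hence $\Pr(m_t>\theta_t+\epsilon)\le k/K\le\epsilon/\ell$. Summing over $t$ completes the proof. □

Call $L:[0,1]^\ell\to[0,\infty)$ a *margin loss* if it is lower semicontinuous and nonincreasing in each argument. Examples include the number of trials with $m_t<\theta$, and any sum $\sum_tf_t(m_t)$ of nonnegative, continuous, nonincreasing functions. A margin loss need not be a sum: the length of the longest run of consecutive margins below $\theta$ is another example. We can now state the main result.

**THEOREM 6.** *Choose $1<p<\infty$, $B\ge1$, $\ell\in\mathbf N$ and a margin loss $L$. Then*
$$
\sup_S L\big(m^{\mathrm{agg}}(S)\big)=\min_{\mathcal A}\;\sup_S\;\mathbf E\,L\big(m^{\mathcal A}(S)\big).
$$
*Here $S$ ranges over $B$-separable sequences of length $\ell$, and $\mathcal A$ over randomized linear learners. The vectors $m^{\mathrm{agg}}(S)$ and $m^{\mathcal A}(S)$ list the margins of aggressive ROMMA and of $\mathcal A$ on $S$.*

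**Proof:** Fix $\mathcal A$ and a sequence $S_0$, and let $m=m^{\mathrm{agg}}(S_0)$. For $0<\epsilon<1$, let $m^\epsilon$ have entries $\min\{m_t+\epsilon,1\}$. By Lemmas 3 and 5 and the monotonicity of $L$, there is a distribution over sequences under which the expected loss of $\mathcal A$ is at least $(1-\epsilon)L(m^\epsilon)$.

Letting $\epsilon\to0$ and using lower semicontinuity gives $\sup_S\mathbf E\,L(m^{\mathcal A}(S))\ge L(m)$. Now take the supremum over $S_0$. Since aggressive ROMMA is itself a linear learner, it attains the minimum. □

## 3. Two minimax values

### 3.1. The number of small margins

For $0\le\phi<1$, let
$$
\Psi(\phi)=\int_0^1\frac{2s\,ds}{(1-\phi s)^2}.
$$
This function is increasing, with $\Psi(0)=1$. For $\phi>0$ it equals $\frac{2}{\phi^2}\big(\frac{\phi}{1-\phi}+\ln(1-\phi)\big)$. The next result determines the optimal number of small margins up to a factor that tends to $1$ as $B\to\infty$, uniformly in $p\ge2$ and $\phi$.

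**COROLLARY 7.** *Choose $p\ge2$ and $0\le\phi<1$, and let $N=(p-1)B^2\Psi(\phi)$.*

*(a) On any $B$-separable sequence, aggressive ROMMA has $m_t\le\phi/B$ on at most $N$ trials.*

*(b) For $B\ge49$ and $\epsilon>0$, there is a distribution over $B$-separable sequences on which every linear learner, with probability at least $1-\epsilon$, has $m_t\le\phi/B+\epsilon$ on at least $(1-7/\sqrt B)N$ trials.*

**Proof:** Let $\theta=\phi/B$, and note that $q-1=1/(p-1)\le1$. For $r\ge0$ with $\theta r<1$, our measure of progress is
$$
G(r)=\int_0^r\frac{2s\,ds}{(1-\theta s)^2}=r^2\Psi(\theta r).
$$
For $r\le r'$ in this range,
$$
\frac{r'^2-r^2}{(1-\theta r)^2}\le G(r')-G(r)\le\frac{r'^2-r^2}{(1-\theta r')^2}.\tag{3}
$$

For (a), we use the strong convexity of the squared $q$-norm [1, 17]: if $1<q\le2$ and $w\ne0$, then
$$
\|w'\|_q^2\ge\|w\|_q^2+2\|w\|_q\,J(w)\cdot(w'-w)+(q-1)\|w'-w\|_q^2 .
$$
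Suppose $t\ge2$ and $m_t\le\theta$. By (1), we have $J(w_t)\cdot(w_{t+1}-w_t)\ge0$ and
$$
\|w_{t+1}-w_t\|_q\ge(w_{t+1}-w_t)\cdot z_t\ge1-\theta r_t>0 .
$$
Hence $r_{t+1}^2-r_t^2\ge(q-1)(1-\theta r_t)^2$. This also holds for $t=1$, since $r_2\ge1$. By (3), each trial with $m_t\le\theta$ increases $G(r_t)$ by at least $q-1$. No trial decreases it, and it never exceeds $G(B)=B^2\Psi(\phi)$. This proves (a).

For (b), by Lemma 5 it suffices to construct a long chain with levels at most $\theta$. Let $\eta=1/\sqrt B\le1/7$. Begin with the step $a=(0,1)$, $w=(\sqrt B,0)$, $z=(1,0)$, which goes from $0$ to $\sqrt B$ at level $0$.

Given $r\in[\sqrt B,B]$, let $\zeta=1-\theta r$ and $\alpha=\zeta/(r(1-\theta))$. Then $0<\alpha\le1/r\le\eta$. Direct substitution shows that
$$
a=2^{-1/q}(1,1),\qquad w=2^{-1/q}\,r\,(1+\alpha,1-\alpha),\qquad z=2^{-1/p}(1,2\theta-1)
$$
is a step from $r$ to $r'=\|w\|_q$ at level $\theta$.

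Let $\xi=(q-1)\alpha^2/(1-\alpha)$, which is at most $\eta$. Taylor's theorem gives
$$
\tfrac12\big((1+\alpha)^q+(1-\alpha)^q\big)\le1+q\xi/2,
$$
so $(r'/r)^2\le e^{\xi}\le1+\xi/(1-\xi)$. Since also $\theta\le\eta$, it follows that
$$
r'^2-r^2\le\frac{(q-1)\zeta^2}{(1-\eta)^4}.
$$
Dividing by $r'+r\ge2/\eta$ shows that $r'-r\le\zeta$, and so $1-\theta r'\ge(1-\eta)\zeta>0$. By (3), the step increases $G$ by at most $(q-1)/(1-\eta)^6$.

Finally,
$$
G(B)-G(\sqrt B)\ge(B^2-B)\Psi(\phi)\ge(1-\eta)B^2\Psi(\phi).
$$
We can therefore take $\lfloor(1-\eta)^7N\rfloor$ of these steps without the height exceeding $B$. Counting the initial step, the chain has at least $(1-7\eta)N$ steps. □

### 3.2. The total shortfall from the optimal margin

Theorem 2 also constrains margins at different levels jointly. This gives sharp results for losses that involve all levels at once.

**COROLLARY 8.** *Let $p=2$, fix $B>1$, and let $\gamma=1/B$. The minimax value of $\sum_{t=1}^\ell\max\{0,\gamma-m_t\}$ is attained by aggressive ROMMA and equals*
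$$
\frac{1-\gamma^2}{2\gamma}\ln\ell+O(1),
$$
*where the implied constant depends only on $B$.*

**Proof:** By Theorem 6, we need only find the worst-case loss of aggressive ROMMA. Let $\Gamma_t=B^2-\rho_t^2$. When $\theta_t<\gamma$ and $\rho_t\le B$, (2) can be rewritten as
$$
(1-\theta_t^2)\,\Gamma_{t+1}=(1-\gamma^2)\,\Gamma_t-(B\theta_t-\gamma\rho_t)^2.\tag{4}
$$

For the upper bound, take $\theta_t=m_t$. By Theorem 2(a), the nonincreasing sequence $\Gamma_t$ is nonnegative. Consider the trials $t\ge2$ on which $d_t=\gamma-m_t$ is positive. On each of them, (2) gives $\Gamma_t-\Gamma_{t+1}\ge B^2d_t^2$. In particular, $\sum d_t^2\le1$.

By the Cauchy–Schwarz inequality, the trials with $\Gamma_t<1/\ell$ contribute at most $1$ to $\sum d_t$. At most one trial has $\Gamma_t\ge1/\ell>\Gamma_{t+1}$. Summing over the remaining trials, (4) gives
$$
\sum_t\ln\frac{1-m_t^2}{1-\gamma^2}\le\sum_t\ln\frac{\Gamma_t}{\Gamma_{t+1}}\le\ln(B^2\ell).
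$$
By Taylor's theorem, each term on the left is at least $2\gamma d_t/(1-\gamma^2)-Cd_t^2$, where $C$ depends only on $B$. The upper bound follows.

For the lower bound, take $\theta_t=\gamma^2\rho_t$. The last term of (4) then vanishes, and by induction $\Gamma_t>0$ and $\theta_t<\gamma$. By Theorem 2(b), margins at most $\theta_t$ can be forced. Since $\gamma^2-\theta_t^2=\gamma^4\Gamma_t$, (4) gives
$$
\frac1{\Gamma_{t+1}}=\frac1{\Gamma_t}+\frac{\gamma^4}{1-\gamma^2}.
$$
Hence
$$
\gamma-\theta_t=\gamma^2(B-\rho_t)\ge\frac{\gamma^3\Gamma_t}{2}=\frac{1-\gamma^2}{2\gamma\,(t-2+B^2)} .
$$
Summing over $2\le t\le\ell$ completes the proof. □

## 4. The variable threshold case

In this section the norm is Euclidean and the data are not rescaled. We use the conservative, efficient version of the algorithm of Ho-Nguyen et al. [9], which keeps one summary point for each class. Our description differs from theirs only in the treatment of ties.

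**The two-point algorithm.** Predict $1$ on the first trial, and then predict $y_1$ until the other label appears. This causes at most two mistakes. Name $x_1$ and the first instance with the other label $v_+$ and $v_-$, according to their labels. From then on, predict
$$
\operatorname{sign}\Big((v_+-v_-)\cdot\big(x_t-\tfrac12(v_++v_-)\big)\Big),
$$
where a prediction of $0$ counts as a mistake. After a mistake on a positive instance $x_t$, replace $v_+$ by the point of the segment $[v_+,x_t]$ nearest to $v_-$. Treat negative instances symmetrically.

The progress made on a single mistake is governed by $\|x_t-v_+\|$, which can be close to $2R$. Bounding each trial separately would therefore lose a factor of four. We avoid this by including in the measure of progress how far $v_+$ and $v_-$ have moved into the interior of the ball.

**THEOREM 9.** *Suppose $x_1,\dots,x_\ell$ lie in a ball of radius $R$ with any center, and there are $u$ and $b$ such that $y_t(u\cdot x_t-b)\ge1$ for all $t$. Then the two-point algorithm makes at most $(R\|u\|+4)^2$ mistakes.*

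**Proof:** We may assume that both labels occur. The algorithm commutes with translations, so we may also assume that the ball is centered at the origin.

The points $v_+$ and $v_-$ are convex combinations of positive and negative instances respectively. Hence they lie in the ball, and $u\cdot(v_+-v_-)\ge2$. Define
$$
g=\tfrac12\|v_+-v_-\|,\quad r=\frac1g,\quad V_\pm=R^2-\|v_\pm\|^2,\quad V=\tfrac12(V_++V_-),\quad\Phi=r^2V .
$$
Then $1/R\le r\le\|u\|$, $V_\pm\ge0$ and $0\le\Phi\le R^2\|u\|^2$. Also,
$$
|V_\pm-V|=\tfrac12\,\big|(v_+-v_-)\cdot(v_++v_-)\big|\le2gR.\tag{5}
$$
We claim that each mistake after the initial phase increases $\Phi+8Rr$ by at least $1$. The total number of mistakes is then at most $2+R^2\|u\|^2+8R\|u\|$, which proves the theorem.

By symmetry, consider a mistake on a positive instance $x$. Use primes for values after the update, and note that $r'\ge r$.

*Case 1: $r'^2\ge2r^2$.* Since $v_-$ is unchanged, $V'\ge V_-/2$. By (5),
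$$
\Phi'\ge r^2V_-\ge\Phi-2Rr.
$$
Also $8R(r'-r)\ge8(\sqrt2-1)Rr\ge3Rr$. The total increase is at least $Rr\ge1$.

*Case 2: $r'^2<2r^2$.* Let
$$
d=\|v_+-x\|,\qquad h=\frac{(v_+-v_-)\cdot(v_+-x)}{2g}.
$$
Because the trial is a mistake, $h\ge g$. For any $\beta$,
$$
\|(1-\beta)v_++\beta x-v_-\|^2=4g^2-4\beta gh+\beta^2d^2 .
$$
If $2gh>d^2$, the value at $\beta=1$ is less than $4g^2-2gh\le2g^2$, which would put us in Case 1. The update therefore uses the unconstrained minimizer $\beta=2gh/d^2\le1$, and $g'^2=g^2(1-h^2/d^2)$. Thus
$$
\Delta:=r'^2-r^2=r'^2h^2/d^2 .
$$
The identity $\|v'_+\|^2=(1-\beta)\|v_+\|^2+\beta\|x\|^2-\beta(1-\beta)d^2$, together with $\|x\|\le R$, gives
$$
V'\ge V-\tfrac12\beta V_++\tfrac12\beta d^2-\tfrac12\beta^2d^2 .
$$
Multiply this by $r'^2=r^2+\Delta$, and use
$$
\tfrac12r'^2\beta=\frac gh\,\Delta\le\Delta,\qquad
\tfrac12r'^2\beta d^2=r'^2gh\ge1+g^2\Delta,\qquad
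\tfrac12r'^2\beta^2d^2=2g^2\Delta .
$$
By (5) and $g\le R$, we obtain
$$
\Phi'\ge\Phi+\Delta(V-V_+)+1-g^2\Delta\ge\Phi+1-3Rg\Delta .
$$
Finally, $g\Delta=(r'-r)(r'+r)/r\le(1+\sqrt2)(r'-r)$, and $3(1+\sqrt2)<8$. This proves the claim. □

The leading constant is optimal for deterministic algorithms, by the usual example. Present $M$ orthogonal instances of length $R$, and contradict every prediction. The resulting data are separated with $b=0$ and $R^2\|u\|^2=M$.

## 5. Related work

For $p=2$, the update of aggressive ROMMA is an instance of Haugazeau's outer approximation method [8]. Written in terms of $w_t/\|w_t\|^2$, it is the line search in Gilbert's nearest point algorithm [6]. Gärtner and Jaggi [4] showed that Gilbert's algorithm, which chooses its own examples, needs a number of iterations of order $1/\delta$ to reach relative accuracy $\delta$. They also proved matching lower bounds on sparsity. Panagiotakopoulos and Tsampouka [16] obtained $O(\delta^{-1}B^2\log(2B/\delta))$ updates for a perceptron that is given the target margin.

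Since $\Psi(1-\delta)\sim2/\delta$, Corollary 7 has the order in $\delta$ that these Euclidean results suggest. Its contribution is the asymptotically exact value, against all linear learners, for every level and every $p\ge2$. For comparison, the bounds for ALMA [5] and PUMMA [11] have order $(p-1)B^2/\delta^2$. At $\phi=0$, our upper bound equals the mistake bound of the $p$-norm perceptron [7]. Note that we count geometric margins. Theorem 5 of [13] also counts small values of the unnormalized output $w_t\cdot z_t$, and we make no claim about that larger count.

The use of a fresh orthogonal direction in Theorem 2(b) follows the resisting oracles of Nemirovski and Yudin [14]. Drori and Teboulle [2] gave an exactly optimal cutting-plane method for nonsmooth convex minimization with a prescribed number of iterations. Kornowski and Shamir [12] proved oracle lower bounds for finding a linear separator. Tensor powers are a standard device in analysis, but we do not know of an earlier use like that in Lemma 5. Logarithmic regret for linear losses over curved sets was studied by Huang et al. [10]. In Corollary 8, unlike in a regret bound, a large margin on one trial cannot offset a small margin on another.

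The update in Section 4 goes back to Kozinec (see [3]). The closest result to Theorem 9 is Theorem 4.1 of [9]. Let $\gamma$ be the optimal margin with a variable threshold, $D$ the larger of the two class diameters, and $g_0$ the initial value of $g$. In the Euclidean case with $D/\gamma$ large, their mistake bound has order $(D/\gamma)^2\log(g_0/\gamma)$, and $g_0$ can be of order $D$. Every instance is within $D+\gamma$ of the midpoint of a shortest segment joining the convex hulls of the two classes. Theorem 9 therefore gives $(D/\gamma+5)^2$, with no logarithm.

## 6. Conclusion

We strengthened the mistake bound for ROMMA to an exact description of the margins that can be forced, and showed that aggressive ROMMA is minimax optimal for every margin loss and every $1<p<\infty$. For geometric margins in the online setting, this answers the question of Li and Long: no linear learner has a better dimension-free worst-case guarantee. We also showed that a variable threshold and an unknown center do not change the leading term of the mistake bound.

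The dimension used in Lemma 5 is very large, and we do not know how far it can be reduced when $p\ne2$. We also do not know whether the term linear in $R\|u\|$ in Theorem 9 is necessary.
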